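# The Price of Dropping Degree Scalers in Graph Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Neighbourhood Aggregation (PNA) combines aggregators, which describe the distribution of a node's messages, with scalers, which supply its degree. We ask whether the scalers also help to recover the distribution. For neighbourhoods of at most $n$ real features, $n$ aggregators are known to suffice when the degree is available. We prove that without it exactly $2n-2$ aggregators of mean, maximum and minimum type are needed. The lower bound holds for every message function that is smooth on some interval, and it extends to an exact formula for arbitrary scalers. For PNA with linear or ReLU messages, the same formula gives the number of aggregator types needed, at any width and in any feature dimension. For smooth messages on the plane, removing the scalers raises the number of averages from $2n$ to at least $3n-4$. Finally, we construct $n$ sorting-based aggregators that need no scaler and are bi-Lipschitz, which is optimal.

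## 1 Introduction

A layer of a Graph Neural Network (GNN) compresses the multiset of features around a node into a fixed number of statistics. Corso *et al.* [1] proved that multisets of $n$ reals require $n$ continuous aggregators, and that $n$ moments suffice. Their PNA layer applies several aggregators and multiplies each by functions of the degree, called scalers.

The two ingredients appear to have separate jobs. The aggregators depend only on the distribution of the messages, and the scalers restore the size, which a mean cannot see [2]. This suggests that removing the scalers, as in the ablations of [1], loses only the size. A dimension count agrees, since the distributions of multisets with at most $n$ elements form an $n$-dimensional space.

We show that much more is lost. Without scalers, recovering the distribution alone takes $2n-2$ aggregators, and learning the message function does not reduce this number.

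Earlier work showed that sum aggregation of real features needs exactly $n$ channels [3]. For features in $\mathbb R^d$, it needs at least $nd$ [4] and at most $2nd+1$ [5, 6]. Syed *et al.* [7] recently obtained the lower bound $d(n-1)$ for messages that may depend on the target function. For distributions with $n$ atoms and *arbitrary* weights, $2n-1$ moments are necessary and sufficient (see [8]), and Amir *et al.* [6] treat general messages on weighted measures. None of these lower bounds exceeds the dimension of the input space. For the mean on real multisets they leave a gap between $n$ and $2n-1$, which we close. The difficulty is that the weights of a multiset cannot be tuned to produce a collision.

For the monomial messages $x,\dots,x^k$, the extremal collisions are Davenport–Zannier pairs of polynomials. Their existence over $\mathbb C$ is known [9], and Pakovich and Zvonkin [10] describe them by weighted trees. That theory does not cover other messages. We instead adapt the Borsuk–Ulam proof of the Hobby–Rice theorem [11, 12].

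Amir and Dym [13] gave a bi-Lipschitz embedding of the same distributions using $2n+1$ linear statistics of the quantile function. We reduce this number to $n$. The doubling is therefore a cost of averaging, and it can be avoided without knowing the degree.

## 2 Neighbourhood aggregation without the degree

We first define the layers under study. We then count their aggregators exactly on the line, apply the count to PNA, and turn to features in the plane.

### 2.1 Averaging layers

For a non-empty finite multiset $X$ in $\mathbb R^d$, let $P_X$ be its empirical distribution, and write $\mathbb E_X[f]=\frac1{|X|}\sum_{x\in X}f(x)$. We fix the feature of the receiving node. We also fix a finite set $D$ of possible positive degrees, with $n=\max D\ge2$.

A layer with $k$ *averages* and $e$ *maxima* applies an arbitrary update function to

$$
\Big(S(|X|),\ \ \mathbb E_X[\varphi_1],\dots,\mathbb E_X[\varphi_k],\ \ \max_{x\in X}\psi_1(x),\dots,\max_{x\in X}\psi_e(x)\Big).\tag{1}
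$$

Here $S$ is any function on $D$, representing the values of all the scalers. A layer without scalers has constant $S$. A minimum is obtained from the maximum of the negated message. The first $r$ normalized moments of a message $f$ are equivalent to the $r$ averages $\mathbb E_X[f],\dots,\mathbb E_X[f^r]$.

The layer **discriminates** if any two multisets with sizes in $D$ and the same value of (1) satisfy $P_X=P_Y$. In particular, we do not ask it to tell $\{0,1\}$ from $\{0,0,1,1\}$.

The messages are **tame** if $(\varphi,\psi)$ is $C^\infty$ on some non-empty open set. This covers every feed-forward network whose activations are smooth outside finitely many points. To see this, go through the neurons in order, shrinking the open set until each pre-activation is constant or avoids those points.

### 2.2 The value of a scaler

Let $m$ be the largest degree in $D$ that has the same value of $S$ as some larger degree in $D$. Put $m=0$ if $S$ is injective. Define

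$$
N(D,S)=\max(n,\,2m).\tag{2}
$$

**Theorem 1 (Number of averages needed).** *For real features, tame messages and $e$ maxima, the least number of averages in a discriminating layer is $N(D,S)-\min(e,2)$.*

We prove Theorem 1 in Appendix A. The least total number of aggregators is thus $N(D,S)$. For $D=\{1,\dots,n\}$, this is $n$ with an injective scaler and $\mathbf{2n-2}$ with none.

The formula also identifies the scalers that achieve the optimum $n$. They are exactly those that are injective on the degrees above $n/2$.

### 2.3 PNA at any width

The PNA layer with $r\ge1$ moments applies $r+2$ aggregators to each message channel. These are the maximum, the minimum, the mean $\mu$, and the normalized moments $M_s=\sqrt[s]{\mathbb E[(X-\mu)^s]}$ for $2\le s\le r$. Each result is multiplied by each scaler, one of which is the constant $1$. The standard layer has $r=2$, and its message function in [1] is linear.

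**Theorem 2 (Number of aggregator types needed).** *Let $d\ge1$. There is a discriminating PNA layer on $\mathbb R^d$ with $r$ moments and piecewise linear messages, of some finite width, if and only if $r+2\ge N(D,S)$. Linear messages suffice.*

The proof is in Appendix B. The standard layer can therefore discriminate on all degrees up to four with its scalers, but only up to three without them. For instance,

$$
\{-\sqrt3,\,-1,\,1,\,\sqrt3\}\qquad\text{and}\qquad\{-\sqrt3,\,0,\,\sqrt3\}
$$

have the same mean, standard deviation, third moment, maximum and minimum.

### 2.4 Features in the plane

With nonlinear messages, a second feature coordinate might allow the layer to infer the degree cheaply. The next result shows that the cost remains linear in $n$.

**Theorem 3 (Averages in the plane).** *Let $d=2$, $e=0$ and $D=\{1,\dots,n\}$, and consider tame messages. With an injective scaler, the least number of averages in a discriminating layer is $2n$. Without scalers, it lies between $3n-4$ and $4n-4$.*

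The new statement is the lower bound $3n-4$. The other bounds follow from complex power sums and a dimension count. We prove Theorem 3 in Appendix C.

## 3 Aggregators that need no scaler

List the reduced fractions in $(0,1)$ with denominator at most $n$ *in order of increasing denominator*:

$$
\tfrac12,\ \tfrac13,\ \tfrac23,\ \tfrac14,\ \tfrac34,\ \tfrac15,\ \dots
$$

Let $\iota(\rho)$ be the position of $\rho$ in this list. For $X=\{x_1\le\dots\le x_l\}$ with $l\le n$, define

$$
A_p(X)=\sum_{i=1}^{l-1}\iota(i/l)^p\,(x_{i+1}-x_i),\qquad 0\le p\le n-2.\tag{3}
$$

The gap $x_{i+1}-x_i$ is the jump of the quantile function at $i/l$. Hence $A_p(X)$ depends only on $P_X$.

**Theorem 4 (Optimal aggregators without scalers).** *The $n$ aggregators $\mu,A_0,\dots,A_{n-2}$ determine $P_X$ among all real multisets of size at most $n$. The resulting embedding of these distributions is bi-Lipschitz for the 1-Wasserstein distance. No smaller number of continuous aggregators determines $P_X$.*

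The proof is in Appendix D. Ordering by denominator undoes the interlacing of the fractions $i/n$ and $i/(n-1)$, which is what causes the collisions in Theorem 1.

## 4 Results and discussion

The table collects the counts for $D=\{1,\dots,n\}$.

| Aggregators | Features | Injective scaler | No scaler |
|---|---|---|---|
| Averages and maxima, tame messages | $\mathbb R$ | $n$ | $\mathbf{2n-2}$ |
| PNA types ($n\ge3$), piecewise linear messages, any width | $\mathbb R^d$ | $n$ | $\mathbf{2n-2}$ |
| Averages, tame messages | $\mathbb R^2$ | $2n$ | $\mathbf{3n-4}$ to $4n-4$ |
| Arbitrary continuous | $\mathbb R$ | $n$ | $\mathbf n$ |

A sum is a mean with an injective scaler. The first row therefore says that the mean needs almost twice as many channels as the sum, even though it has less to recover.

The bound also applies to softmax attention over the neighbours, without a self-loop. Each output is a ratio $\mathbb E_X[wf]/\mathbb E_X[w]$, where $w$ is the unnormalized weight of a head. A discriminating layer with tame weights and values, $H$ heads and $k$ value channels in total must thus have $k+H\ge2n-2$.

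Corso *et al.* found that scalers helped on molecules and were redundant on image graphs of constant degree. Our counts fit this pattern. Scalers do not change (2) when there is one degree, and the first degree at which the standard layer needs them is four, the valence of carbon. This agreement does not establish the cause of the measured differences.

The lower bounds concern one layer, exact arithmetic and worst-case inputs. We do not know whether Theorem 1 holds for continuous messages that are nowhere smooth. The exact count for tame messages in dimension $d\ge2$ also remains open.

## 5 Conclusion

Degree scalers reduce the number of averages needed to recover the distribution of a neighbourhood. For real features, and for piecewise linear PNA in every dimension, the saving is exactly $n-2$ aggregators out of $2n-2$. On the line, the same saving is available without scalers if averages are replaced by suitably weighted gaps between sorted messages.

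## Broader Impact

This work is theoretical. It identifies inputs that certain GNN layers must confuse, which may inform the choice of aggregators. We have not tested the aggregators in (3), and we make no claim about their numerical conditioning or their performance after training.

## A Proof for Theorem 1 (Number of averages needed)

We first prove a version of the Hobby–Rice theorem with prescribed step heights.

**Lemma.** *Let $\varphi:J\to\mathbb R^k$ be smooth on an open interval, and let $q\ge k$. Let $h_0,\dots,h_q$ be non-zero reals of alternating sign. Then there are points $t_0<\dots<t_{q+1}$ in $J$ with*

$$
\sum_{i=0}^q h_i\int_{t_i}^{t_{i+1}}\varphi'(x)\,dx=0.
$$

*Proof.* Shrink $J$ until the dimension $p$ of the span of $\varphi_1',\dots,\varphi_k'$ on $J$ is minimal. A basis $g_1,\dots,g_p$ is then linearly independent on every subinterval.

Its Wronskian is non-zero at some point $c$. Otherwise, take the least $s$ for which the Wronskian of $g_1,\dots,g_s$ vanishes identically. On an interval where the Wronskian of $g_1,\dots,g_{s-1}$ is non-zero, $g_s$ solves the linear differential equation having these functions as a fundamental system. This contradicts independence.

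We can therefore change basis so that $g_i(x)=(x-c)^{i-1}+O(|x-c|^p)$. For $p<i\le q$, put $g_i(x)=(x-c)^{i-1}$. For every $s\le q$, the matrix

$$
\big(g_i^{(u)}(\xi_u)\big)_{1\le i\le s,\ 0\le u<s}
$$

is triangular and invertible when all $\xi_u=c$. It remains invertible for all choices of the $\xi_u$ in a small interval $[a,b]\subset J$ around $c$. Rolle's theorem then gives the following property.

$(\ast)$ For $s\le q$, a non-zero combination of $g_1,\dots,g_s$ has at most $s-1$ zeros in $[a,b]$, counted with multiplicity.

Given $v\in\mathbb R^{q+1}$ with $\sum_i|v_i|=b-a$, cut $[a,b]$ into consecutive intervals of lengths $|v_0|,\dots,|v_q|$. Let $H_v$ equal $\operatorname{sign}(v_i)|h_i|$ on interval $i$. The map $v\mapsto\big(\int_a^bH_vg_i\big)_{i\le q}$ is a continuous odd map from a $q$-sphere to $\mathbb R^q$. By the Borsuk–Ulam theorem, it vanishes at some $v$.

Suppose that $H_v$ changes sign only $s<q$ times. Choose a non-zero combination $g$ of $g_1,\dots,g_{s+1}$ that vanishes at these $s$ points. By $(\ast)$, they are its only zeros and they are simple. So $H_vg$ has one strict sign almost everywhere, which contradicts $\int H_vg=0$.

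Hence all $q+1$ intervals have positive length and the signs alternate. After replacing $v$ by $-v$ if necessary, the values of $H_v$ are $h_0,\dots,h_q$. Each $\varphi_i'$ lies in the span of $g_1,\dots,g_q$, so the endpoints of these intervals are the required points. ∎

*Proof of Theorem 1.* Write $N=N(D,S)$ and $j=\min(e,2)$.

**Lower bound.** Suppose that $k\le N-j-1$. Choose an open interval $J$ on which all messages are smooth and each $\psi_i$ is monotone. This is possible because a continuous derivative either vanishes identically or has a strict sign on a subinterval.

For multisets in $J$, the $e$ maxima are determined by $j$ of the two numbers $\min X$ and $\max X$. Call these the *observed ends*. If $F_X$ denotes the distribution function, integration by parts gives

$$
\mathbb E_X[\varphi]-\mathbb E_Y[\varphi]=-\int(F_X-F_Y)\,\varphi'.\tag{4}
$$

It suffices to realize a step function from the Lemma as $F_X-F_Y$, with equal observed ends and equal values of $S$.

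*Case $N=n$.* Apply the Lemma with $q=n-j-1$ and $h_i=(-1)^i/n$. From each interval $[t_i,t_{i+1}]$, give the even-indexed endpoint to $X$ and the other endpoint to $Y$. Add $t_0$ to both multisets if the minimum is observed, and add $t_{q+1}$ to both if the maximum is observed. Both multisets now have size $n$ and the same observed ends. The difference $F_X-F_Y$ is the required non-zero step function.

*Case $N=2m>n$.* Choose $l\in D$ with $l>m$ and $S(l)=S(m)$. Since $l/m>1$, there are integers $i_1,\dots,i_m$ with

$$
\frac{s-1}{m}<\frac{i_s}{l}<\frac sm\qquad(1\le s\le m).
$$

Put $i_0=0$ and $i_{m+1}=l$, so that $i_0<i_1<\dots<i_{m+1}$. Consider interlacing points

$$
x_0\le y_1<x_1<y_2<\dots<x_{m-1}<y_m\le x_m.\tag{5}
$$

Let $Y=\{y_1,\dots,y_m\}$, and let $X$ contain $i_{s+1}-i_s$ copies of $x_s$. Then $|X|=l$ and $|Y|=m$, and

$$
F_X-F_Y=\begin{cases}i_s/l-(s-1)/m>0&\text{on }(x_{s-1},y_s),\\ i_s/l-s/m<0&\text{on }(y_s,x_s).\end{cases}
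$$

These $2m$ heights alternate in sign and do not depend on the positions of the points.

If the minimum is observed, set $x_0=y_1$ and delete the first height. If the maximum is observed, set $x_m=y_m$ and delete the last. Apply the Lemma to the remaining heights, with $q=2m-j-1\ge k$. It supplies positions in (5) for which (4) vanishes. The layer then agrees on $X$ and $Y$, although $F_X\ne F_Y$.

**Upper bound.** Average $x,x^2,\dots,x^{N-j}$, and use the first $j$ of the maxima $\max x$ and $\max(-x)$. Suppose that $X$ and $Y$ give the same output, with $|X|\ge|Y|$. If $j=2$ and the common minimum equals the common maximum, both distributions are the same point mass. We exclude this case from now on.

If $|X|=|Y|=l$, remove one copy of each observed end from both multisets. The remaining $l-j$ elements have the same first $l-j$ power sums. By Newton's identities, they agree.

If $|X|>|Y|$, equality of the scalers gives $|Y|\le m$. We use the classical argument from Gaussian quadrature. Let $Y$ take $s\le m$ distinct values. Form a polynomial $\pi$ with one factor for each such value $y$:

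- $y-x$, if $y$ is an observed maximum;
- $x-y$, if $y$ is an observed minimum;
- $(x-y)^2$, otherwise.

Its degree is $2s-j\le N-j$, so $\mathbb E_X[\pi]=\mathbb E_Y[\pi]=0$. Since $\pi\ge0$ on $X$, every element of $X$ is a value of $Y$. The Lagrange polynomials for these values have degree $s-1\le2s-j$. Averaging them shows that the weights agree too. ∎

*Note:* the lower bound produces a collision inside any open interval on which the messages are smooth. We use this local form below.

## B Proof for Theorem 2 (Number of aggregator types needed)

*Proof.* For necessity, restrict the features to a segment $t\mapsto z+tv$ on which every message channel is affine. Every output is then determined by the scalers and by the first $r$ moments, maximum and minimum of the parameters $t$. The local form of Theorem 1 gives a collision unless $r\ge N(D,S)-2$.

For sufficiency, use one constant channel, whose scaled means reveal $S(|X|)$. Also use the channels $\langle x,v_s\rangle$, where

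$$
v_s=(1,s,\dots,s^{d-1}),\qquad s=1,\dots,(2n-1)(d-1)+1.
$$

By the upper bound in Appendix A, equal outputs imply that $P_X-P_Y$ projects to zero along every $v_s$.

We finish with the classical projection argument of Rényi and Heppes. Suppose that $P_X-P_Y$ has an atom $z$. It has at most $2n-1$ other atoms $z'$, and each satisfies $\langle z-z',v_s\rangle=0$ for at most $d-1$ values of $s$. Some $v_s$ therefore separates $z$ from all the other atoms. The projection along this $v_s$ is non-zero, a contradiction. ∎

## C Proof for Theorem 3 (Averages in the plane)

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. If the size is known, the averages of $z,\dots,z^n$ determine the multiset by Newton's identities. These are $2n$ real averages, and invariance of domain shows that fewer cannot suffice.

Without scalers, use $z,\dots,z^{2n-2}$. Equal sizes are handled as before. For unequal sizes, $P_X-P_Y$ has at most $2n-1$ atoms and annihilates $1,z,\dots,z^{2n-2}$. It is then zero, by the Vandermonde determinant. This gives the upper bound $4n-4$.

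For the lower bound, suppose that $\varphi$ discriminates without scalers, and put $r=2n-2$. We show that some combination of the messages is very flat along every curve. We then differentiate that combination with respect to the curve to obtain many independent functions. Differentiating such families is a standard device in algebraic geometry, used for example in [14].

Choose an open set $U$ on which $\varphi$ is smooth and on which the span $W$ of its components, modulo constants, has minimal dimension. Then no non-zero element of $W$ is constant on an open subset of $U$. We work in $U$ and replace $\varphi$ by a basis of $W$, so that $k=\dim W$.

Let $a\ge1$ be an integer. For $\theta=(u,p_0,\dots,p_{a-1})$ with $(u,p_0)\in U$, write

$$
f^\theta(x,y)=f\Big(u+x,\ y+\sum_{i<a}p_ix^i\Big).
$$

Give the monomial $x^iy^j$ the *weight* $i+aj$. Let $Z_a(\theta)$ be the space of $f\in W$ for which the Taylor series of $f^\theta$ at the origin has no monomial of weight $1,\dots,r-1$.

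### Step 1: $Z_{n-1}(\theta)\neq0$ for every $\theta$

For $a=n-1$, the monomials of weight $1,\dots,r-1$ form the set

$$
\mathcal M=\{x^i:1\le i\le2n-3\}\cup\{x^iy:0\le i\le n-2\}.
$$

Let $T_M\in\mathbb R^k$ be the coefficient of $M$ in $\varphi^\theta$. Suppose that $Z_{n-1}(\theta)=0$. Then the $T_M$ span $\mathbb R^k$, so there is a linear map $R:\mathbb R^k\to\mathbb R^{\mathcal M}$ with $\sum_M(Rv)_MT_M=v$.

Apply construction (5) with $l=n$, $m=n-1$, $i_s=s$, no observed ends, and messages $x,\dots,x^{2n-3}$. It gives distinct reals $z_1,\dots,z_{2n-1}$ and weights $w_i$ such that

$$
\sum_iw_iz_i^p=0\qquad(0\le p\le2n-3).
$$

Of these weights, $n$ equal $1/n$ and the others equal $-1/(n-1)$.

Define $G(\xi,\eta)=\big(\sum_iw_iM(\xi_i,\eta_i)\big)_{M\in\mathcal M}$. Then $G(z,0)=0$. The derivative of $G$ at $(z,0)$ is block diagonal, and its two blocks are rescaled Vandermonde matrices of full row rank. So $G$ has a smooth right inverse $\sigma$ near $0$, with $\sigma(0)=(z,0)$.

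For $|v|\le1$ and small $\varepsilon>0$, put

$$
(\xi,\eta)=\sigma\Big(\big(\varepsilon^{\,r-1/2-\operatorname{wt}M}(Rv)_M\big)_{M\in\mathcal M}\Big).
$$

The argument of $\sigma$ is $O(\varepsilon^{1/2})$, so this is defined and the $\xi_i$ are distinct. Since $\sum_iw_i=0$, Taylor's theorem gives, uniformly in $v$,

$$
\sum_iw_i\,\varphi^\theta(\varepsilon\xi_i,\varepsilon^{n-1}\eta_i)=\sum_M\varepsilon^{\operatorname{wt}M}G_M(\xi,\eta)\,T_M+O(\varepsilon^r)=\varepsilon^{r-1/2}\big(v+O(\varepsilon^{1/2})\big).
$$

The error term is continuous in $v$. For small $\varepsilon$, Brouwer's fixed point theorem therefore gives a $v$ for which this expression vanishes. The corresponding $2n-1$ distinct points of $U$ form multisets of sizes $n$ and $n-1$ with the same averages, a contradiction.

### Step 2: differentiating families

Let $a$ be the least positive integer such that $Z_a(\theta)\ne0$ on a non-empty open set $\Theta$. Step 1 gives $a\le n-1$. Shrink $\Theta$ so that $\dim Z_a(\theta)$ is constant. These spaces then form a smooth vector bundle, which we may assume to be trivial.

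A smooth family $\theta\mapsto f_\theta\in W$ has *order $w$* if $f_\theta^\theta$ has no monomial of weight $1,\dots,w-1$ for any $\theta\in\Theta$. Its *leading form* $P_\theta$ is the part of weight $w$, which may be zero. The sections of $Z_a$ are exactly the families of order $r$.

Put $\Delta=\partial_u+\sum_{i=0}^{a-2}(i+1)p_{i+1}\partial_{p_i}$. The chain rule gives

$$
\Delta(f_\theta^\theta)=(\Delta f_\theta)^\theta+\partial_xf_\theta^\theta,\qquad
\partial_{p_{a-1}}(f_\theta^\theta)=(\partial_{p_{a-1}}f_\theta)^\theta+x^{a-1}\partial_yf_\theta^\theta.
$$

For a family of order $w\ge2$, the left sides have no monomial of weight $1,\dots,w-1$. We obtain the following rule.

$(\ast\ast)$ The families $-\Delta f_\theta$ and $-\partial_{p_{a-1}}f_\theta$ have order $w-1$. Their leading forms are $\partial_xP_\theta$ and $x^{a-1}\partial_yP_\theta$, respectively.

### Step 3: the case $a\ge2$

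We claim that some section of $Z_a$ has, at some $\theta$, a leading form that involves $y$.

Suppose not. By $(\ast\ast)$, $\partial_{p_{a-1}}$ maps sections to sections, so $Z_a(\theta)$ is locally independent of $p_{a-1}$. For $0\ne f\in Z_a(\theta)$ and all small $s$, we then have

$$
f^\theta(x,sx^{a-1})=f^\theta(0,0)+O(x^r).
$$

Comparing powers of $x$ and $s$ shows that $f^\theta$ has no monomial $x^iy^j$ with $1\le i+(a-1)j<r$. The substitution $y\mapsto y-p_{a-1}x^{a-1}$ preserves this property. Hence $f\in Z_{a-1}(u,p_0,\dots,p_{a-2})$. This holds on an open set of parameters, contradicting the choice of $a$.

Fix a section and a point $\theta$ as in the claim. Let $x^by^\nu$ be the monomial of highest $y$-degree in $P_\theta$, so that $\nu\ge1$ and $b+a\nu=r$. Using $(\ast\ast)$, apply $x^{a-1}\partial_y$ exactly $\nu-j$ times, and then apply $\partial_x$ repeatedly. For every $(i,j)\ne(0,0)$ with

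$$
0\le j\le\nu,\qquad0\le i\le b+(\nu-j)(a-1),
$$

this gives an element of $W$ whose leading form at $\theta$ has $x^iy^j$ as its monomial of highest $y$-degree.

These elements are linearly independent. In any non-trivial combination, the term of least weight and, within that weight, highest $y$-degree cannot cancel. Counting them gives

$$
k\ge(\nu+1)(b+1)+\frac{(a-1)\nu(\nu+1)}2-1=\frac{(\nu+1)(r+b+2-\nu)}2-1.
$$

If $\nu=1$, this equals $2r-a\ge3n-3$. If $\nu\ge2$, then $\nu\le r/2$, so the numbers $\nu+1$ and $r+2-\nu$ are both at least $3$. Their sum is $r+3$, so their product is at least $3r$. Hence $k\ge3r/2-1=3n-4$.

### Step 4: the case $a=1$

Now $\theta$ is a point of $U$, and leading forms are ordinary homogeneous Taylor polynomials.

If all leading forms of sections vanished on $\Theta$, then $(\ast\ast)$ would make $Z_1$ locally constant. A non-zero element of $Z_1$ would have zero gradient on an open set, which is impossible. After shrinking $\Theta$, some section therefore has a nowhere vanishing leading form.

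Suppose first that some leading form $P=\sum_i\binom ri c_ix^{r-i}y^i$ is not a multiple of the $r$-th power of a linear form. For $1\le s<r$, the dimension of the span of its derivatives of order $s$ is the rank of the Hankel matrix $(c_{i+j})_{0\le i\le s,\,0\le j\le r-s}$. This rank is one only for multiples of such powers, by the determinantal description of the rational normal curve [15]. So $(\ast\ast)$ gives two independent leading forms in each degree $1,\dots,r-1$, as well as $P$ itself. Thus $k\ge2r-1\ge3n-4$.

Otherwise, the leading forms at each $\theta$ are the multiples of a single power $\lambda_\theta^r$. This is because a sum of two non-proportional $r$-th powers is not a multiple of an $r$-th power. The kernels of the linear forms $\lambda_\theta$ define a smooth line field. Choose local coordinates $(s,t)$ in which this field is spanned by $\partial_t$.

By $(\ast\ast)$, differentiation along this field maps sections to sections. Hence $Z_1$ depends only on $s$. Choose a section $f_s$ that depends only on $s$ and has a non-zero leading form at $(0,0)$. All derivatives of $f_s$ of orders $1,\dots,r-1$ vanish along the coordinate line with first coordinate $s$. Therefore

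$$
f_s(s',t)=c(s)+(s'-s)^r\,h(s,s',t),
$$

where $c$ and $h$ are smooth and $h(0,0,0)\ne0$.

The $r$ functions $\partial_s^if_s|_{s=0}$, for $0\le i<r$, belong to $W$ and are constant on the arc $s'=0$. After these constants are subtracted, they vanish to the distinct orders $r-i$ in $s'$, so they are linearly independent. The restriction of $W$ to this arc thus has dimension at most $k-r$ modulo constants.

The layer discriminates on the arc, so Theorem 1 gives $k-r\ge2n-2$. In every case, $k\ge3n-4$. ∎

## D Proof for Theorem 4 (Optimal aggregators without scalers)

*Proof.* Let $|X|=l$ and $|Y|=m$, with $m\le l\le n$, and suppose that all $n$ aggregators agree. Let $Q_X$ and $Q_Y$ be the quantile functions, and let $u(\rho)$ be the jump of $Q_X-Q_Y$ at $\rho$. By (3),

$$
\sum_\rho u(\rho)\,\pi(\iota(\rho))=0\quad\text{for every polynomial }\pi\text{ of degree at most }n-2.\tag{6}
$$

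Suppose that $u\ne0$. List its non-zero values in the order $\iota$, and let $R$ be the number of maximal runs of equal sign. We claim that $R\le n-1$.

If $m$ divides $l$, then $u$ is supported on the $l-1$ fractions $i/l$, and the claim follows.

Otherwise, let $g=\gcd(l,m)$. Since $2\le m/g<l/g$, we have $g\le l/3$. There are $g-1$ fractions whose denominator divides $g$, and each contributes at most one run.

Every other denominator in the support of $u$ divides exactly one of $l$ and $m$. On the fractions with such a denominator, only one of the two quantile functions can jump, so $u$ has a single sign there. These fractions are consecutive in the list, so together they contribute at most one run.

Each such denominator lies in $\{2,\dots,\lfloor l/2\rfloor\}\cup\{l,m\}$. Hence

$$
R\le(g-1)+\Big(\frac l2+1\Big)\le\frac{5l}6<n,
$$

which proves the claim.

Placing one root between each pair of consecutive runs gives a polynomial $\pi$ of degree $R-1\le n-2$ such that $u(\rho)\pi(\iota(\rho))>0$ whenever $u(\rho)\ne0$. This contradicts (6). So $u=0$, and $Q_X-Q_Y$ is constant. The means agree, so this constant is zero and $P_X=P_Y$.

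For the bi-Lipschitz property, recall that $W_1(P_X,P_Y)=\|Q_X-Q_Y\|_{L^1}$. For fixed $l$ and $m$, the differences $Q_X-Q_Y$ form a finitely generated, hence closed, cone in a finite-dimensional space. The difference of the aggregator vectors is a linear function of $Q_X-Q_Y$. We have shown that it vanishes on this cone only at zero. By compactness, its norm lies between two positive multiples of $\|Q_X-Q_Y\|_{L^1}$. There are finitely many pairs $(l,m)$, so the constants can be chosen to depend only on $n$.

Finally, Theorem 1 of [1] states that fewer than $n$ continuous aggregators cannot separate the real multisets of size exactly $n$. This proves optimality. ∎
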